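# When Does Stronger Spatial Correlation Improve the Reconstruction of Functional Data?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sparsely observed curves can be reconstructed by borrowing from their spatial neighbors, and one expects the error to fall as the spatial correlation grows. We determine when this is true for every sampling design. Consider two separable models with anisotropic Matérn correlations of smoothness $\nu$ on $\mathbb R^d$, where the principal ranges of the first, relative to the second, are $b_1\le\dots\le b_d$. With at least two principal components and a mild condition on the eigenfunctions, the worst-case ratio of their reconstruction errors is exactly
$$\max\{1,\ b_1\cdots b_d/b_1^{\,d+2\nu}\}.$$
Hence a common increase of the ranges never hurts, but a model with larger correlation at every lag can have an arbitrarily larger error. The formula shows that in the usual bound by the supremum of a ratio of spectral densities, only the limit at high frequency counts, even for finite samples. We also give a necessary and sufficient condition for general positive correlation functions. Finally, we show that distinct non-separable Matérn models of given smoothness are never ordered, apart from one exponential family.

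## 1 Introduction

Functional data are often recorded across space. Vegetation indices, for example, form one curve per pixel, and each curve may be observed at only a few times. A basic task is to recover the whole curves from these observations.

For independent curves, Yao, Müller and Wang (2005) proposed PACE, which predicts functional principal component (fPC) scores by conditional expectation. Liu, Ray and Hooker (2014) introduced a spatial version, SPACE, in which each score is an anisotropic Matérn field. In their simulations, the gain of SPACE over PACE grew with the spatial correlation. The expected error of PACE does not depend on that correlation. Their observation therefore raises a question about SPACE alone: which changes of the spatial parameters reduce the error, wherever and whenever the curves are observed?

The closest earlier results concern kriging. Stein (1999) explains why high frequencies govern prediction as sampling becomes dense, and Bachoc et al. (2022) give multivariate results of this kind. Zhang and Cai (2015) and Chen, Fan and Wang (2026) compare cokriging with kriging under a given model. To compare two models on arbitrary finite designs, the standard tool is an inequality between spectral densities at *all* frequencies. Kaufman and Shaby (2013) use it to order rescaled isotropic Matérn matrices. Capone, Lederer and Hirche (2022) show that multiplying the length scales by $b_j\ge1$ inflates the kriging variance by at most $b_1\cdots b_d$, and remark that this factor can be conservative. Such an inequality cannot give the factor one for distinct correlation functions, because their spectral densities have the same integral.

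In this paper, we find the exact factor for separable Matérn models, in every dimension and for every smoothness. Our upper bound also holds for scalar Matérn kriging, where it is strictly smaller than that of Capone et al. whenever $b_1>1$. The matching lower bound uses the functional structure: by varying the observation time from site to site, a design can isolate one spatial frequency. We then classify the ordered pairs of non-separable models.

Section 2 sets out the model. Sections 3 and 4 treat the separable and non-separable cases. Section 5 gives examples and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Model and Reconstruction Error

### 2.1 Data Generating Process

The curve at site $x\in\mathbb R^d$ is
$$X(x,t)=\mu(t)+\sum_{k=1}^K\sqrt{\lambda_k}\,Z_k(x)\phi_k(t)=\mu(t)+u(t)^TZ(x),\qquad t\in\mathcal T .$$
Here $\mathcal T$ is a compact interval, $\lambda_k>0$, the $\phi_k$ are orthonormal and continuously differentiable, and $u_k=\sqrt{\lambda_k}\phi_k$. The $Z_k$ are independent, centered, stationary Gaussian fields with unit variance and continuous correlation functions $\boldsymbol\rho=(\rho_1,\dots,\rho_K)$. The model is *separable* if all $\rho_k$ equal one function $\rho$.

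A *design* $\mathcal D$ consists of distinct sites $x_1,\dots,x_N$, each with a nonempty finite list of times $t_{ij}$. We observe $Y_{ij}=X(x_i,t_{ij})+\epsilon_{ij}$, with independent $N(0,\sigma^2)$ errors and $\sigma^2>0$. With known parameters, SPACE is the conditional mean given all the data. Its pointwise and average errors are
$$V_{\boldsymbol\rho}(x,t)=\operatorname{Var}\{X(x,t)\mid Y\},\qquad \operatorname{Err}_{\mathcal D}(\boldsymbol\rho)=\frac1N\sum_{i=1}^N\int_{\mathcal T}V_{\boldsymbol\rho}(x_i,t)\,dt .$$
We fix $\mu$, $u$ and $\sigma^2$ throughout. We say that $\boldsymbol\rho$ *dominates* $\tilde{\boldsymbol\rho}$ if $\operatorname{Err}_{\mathcal D}(\boldsymbol\rho)\le\operatorname{Err}_{\mathcal D}(\tilde{\boldsymbol\rho})$ for every design.

Our lower bounds use one of the following conditions.

**(A1)** At some interior time $t_0$, the vector $u(t_0)$ and the derivative $\dot u(t_0)$ are linearly independent.

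**(A2)** $K\ge2$, and some $\phi_l$ has simple interior zeros $t_1,\dots,t_{K-1}$ at which the vectors $u(t_j)$ are linearly independent.

Condition (A2) implies (A1), with $t_0=t_1$. It holds for the first $K\ge2$ Legendre polynomials. It also holds for $\phi_1=1$ and $\phi_2\propto\sin2\pi t$ on $[0,1]$, the simulation model of Liu et al.

### 2.2 Matérn Class

For $\nu>0$, let $M_\nu(s)=2^{1-\nu}\Gamma(\nu)^{-1}s^\nu K_\nu(s)$, where $K_\nu$ is the modified Bessel function, and put $m=\nu+d/2$. For an invertible matrix $A$, the anisotropic Matérn correlation is $\rho(h)=M_\nu(|Ah|)$. Its spectral density, normalized as the Fourier transform of $\rho$, is
$$S(\omega)=c_{\nu,d}\,|\det A|^{-1}(1+|A^{-T}\omega|^2)^{-m}.\tag{2.1}$$
Given a second correlation $\tilde\rho(h)=M_\nu(|\tilde Ah|)$, let $b_1\le\dots\le b_d$ be the singular values of $\tilde AA^{-1}$. Then $\rho\ge\tilde\rho$ at every lag if and only if $b_1\ge1$. Define
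$$\kappa=\frac{b_1\cdots b_d}{b_1^{\,d+2\nu}} .$$
By (2.1),
$$\limsup_{|\omega|\to\infty}\frac{S(\omega)}{\tilde S(\omega)}=\kappa,\qquad \sup_\omega\frac{S(\omega)}{\tilde S(\omega)}=\max\{\kappa,\ b_1\cdots b_d\}.\tag{2.2}$$

## 3 Comparison of Separable Models

### 3.1 A General Criterion

For a strictly positive correlation function $\rho$, let
$$R_\rho(x,y)=\frac{\rho(x-y)}{\rho(x)\rho(y)} .$$

**Theorem 1.** *Assume (A1). Let $\rho$ and $\tilde\rho$ be strictly positive and strictly positive definite. Then $\rho$ dominates $\tilde\rho$ if and only if $R_{\tilde\rho}-R_\rho$ is a positive semidefinite kernel.*

The kernel condition says that $\tilde\rho/\rho$ is a contractive multiplier between the two reproducing kernel Hilbert spaces (Paulsen and Raghupathi, 2016). Its necessity is in the spirit of the comparison of linear experiments by Hansen and Torgersen (1974). The proof is in Appendix A.

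### 3.2 Anisotropic Matérn Model

The following is our main result.

**Theorem 2.** *Let $\rho$ and $\tilde\rho$ be Matérn correlations on $\mathbb R^d$ with the same smoothness $\nu>0$.*

*(a) For every $K\ge1$, every design and every $(x,t)$,*
$$V_\rho(x,t)\le\max\{1,\kappa\}\,V_{\tilde\rho}(x,t).$$

*(b) Under (A1),*
$$\sup_{\mathcal D}\frac{\operatorname{Err}_{\mathcal D}(\rho)}{\operatorname{Err}_{\mathcal D}(\tilde\rho)}=\max\{1,\kappa\}.$$
*The supremum is the same over designs with one observation per curve. In particular, $\rho$ dominates $\tilde\rho$ if and only if $b_1\cdots b_d\le b_1^{\,d+2\nu}$.*

Parts (a) and (b) are proved in Appendices B and C. The main work is to verify the criterion of Theorem 1 when $\kappa\le1$. If all $b_j$ are equal, this can be deduced from the self-decomposability of the Student distribution (Halgreen, 1979). For general $b_j$, we pass to a dual inequality and prove it by two energy estimates for a heat equation in one additional variable.

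Liu et al. work in the plane, with range $\zeta$, anisotropy ratio $\delta$ and angle $\alpha$. Thus $A=\zeta^{-1}\operatorname{diag}(\delta^{1/2},\delta^{-1/2})\,O_\alpha$, where $O_\alpha$ is a rotation through $\alpha$. Measure the difference between two anisotropies by the number $\chi\ge1$ satisfying
$$\chi+\frac1\chi=\Big(\frac\delta{\tilde\delta}+\frac{\tilde\delta}\delta\Big)\cos^2(\alpha-\tilde\alpha)+\Big(\delta\tilde\delta+\frac1{\delta\tilde\delta}\Big)\sin^2(\alpha-\tilde\alpha).$$
The determinant and Frobenius norm of $\tilde AA^{-1}$ show that its singular values are $(\zeta/\tilde\zeta)\chi^{\pm1/2}$. This gives the following.

**Corollary 1.** *Let $d=2$ and assume (A1). The worst-case error ratio is $\max\{1,\chi^{1+\nu}(\tilde\zeta/\zeta)^{2\nu}\}$. Moreover,*
$$\rho\ge\tilde\rho\text{ at every lag}\iff\zeta/\tilde\zeta\ge\chi^{1/2},\qquad \rho\text{ dominates }\tilde\rho\iff\zeta/\tilde\zeta\ge\chi^{1/2+1/(2\nu)} .$$

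At the first threshold the worst-case ratio equals $\chi$, which can be arbitrarily large.

## 4 Comparison of Non-separable Models

When the scores have different correlations, that difference helps to tell their contributions apart. Almost every change of the parameters then hurts on some design.

**Theorem 3.** *Assume (A2). Let $\rho_k(h)=M_{\nu_k}(|A_kh|)$ and $\tilde\rho_k(h)=M_{\nu_k}(|\tilde A_kh|)$ define distinct models, at least one of them non-separable. Then $\boldsymbol\rho$ dominates $\tilde{\boldsymbol\rho}$ if and only if there are an invertible matrix $A$ and positive numbers $c,\zeta_1,\dots,\zeta_K$ such that*
$$\rho_k(h)=e^{-|Ah|/\zeta_k},\qquad \tilde\rho_k(h)=e^{-(c+1/\zeta_k)|Ah|},\qquad k=1,\dots,K .$$

So every smoothness must be $1/2$, all scores must share one anisotropy, and all inverse ranges must change by the same amount. The proof is in Appendix D.

## 5 Examples

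Table 1 evaluates Corollary 1 at $\nu=1/2$. In each row, $\rho>\tilde\rho$ at every nonzero lag. The anisotropic model in the second row is the one used by Liu et al. to study the power of their isotropy test.

*Table 1. Worst-case value of $\operatorname{Err}_{\mathcal D}(\rho)/\operatorname{Err}_{\mathcal D}(\tilde\rho)$ in the plane.*

| $(\zeta,\delta,\alpha)$ | $(\tilde\zeta,\tilde\delta,\tilde\alpha)$ | Earlier bound $b_1b_2$ | Exact value |
|---|---|---|---|
| $(5,1,0^\circ)$ | $(2,1,0^\circ)$ | 6.25 | 1 |
| $(5,8,30^\circ)$ | $(1,1,0^\circ)$ | 25 | 4.53 |
| $(23,8,30^\circ)$ | $(1,1,0^\circ)$ | 529 | 1 |
| $(6,8,30^\circ)$ | $(1,8,60^\circ)$ | 36 | 12.1 |

Liu et al. also simulate a non-separable exponential model on the line with ranges $(6,2)$. By Theorem 3, raising these to $(12,2.4)$ never increases the error. Raising them to $(12,4)$ increases it on some design.

## 6 Conclusion

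We have determined when one SPACE model reconstructs curves at least as well as another of the same smoothness. For separable models, the high-frequency behavior of the spectrum decides the comparison and gives the exact worst-case loss. For non-separable models, domination occurs in only one exponential family.

The results assume known parameters. The upper bounds extend to random designs by conditioning. The extremal designs use clustered sites and site-dependent times, so the loss on a regular grid with random times may be smaller. For $K=1$ we prove the upper bound but do not claim that it is sharp.

# Appendix

## A Reductions and Proof of Theorem 1

**Lemma 1.** *(a) Suppose that $r(0)=1$ and that $\tilde\rho_k(x-y)-r(x)r(y)\rho_k(x-y)$ is positive semidefinite for each $k$. Then $V_{\boldsymbol\rho}\le V_{\tilde{\boldsymbol\rho}}$ on every design.*

*(b) For separable models, if $S\le C\tilde S$ with $C\ge1$, then $V_\rho\le CV_{\tilde\rho}$ on every design.*

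*Proof.* By stationarity, take the target site to be $0$. Write $[x]$ for the unit mass at $x$. For weights $c_{ij}$, put $\pi_k=u_k(t)[0]-\sum c_{ij}u_k(t_{ij})[x_i]$. Then
$$V_{\boldsymbol\rho}(0,t)=\min_c\Big\{\sum_k\iint\rho_k(x-y)\,\pi_k(dx)\pi_k(dy)+\sigma^2\sum c_{ij}^2\Big\}.$$
Let $c$ be optimal for $\tilde{\boldsymbol\rho}$. For (b), use the same weights under $\rho$. For (a), use the weights $r(x_i)c_{ij}$, which replaces $\pi_k$ by $r\pi_k$. The hypothesis bounds the first term. On the diagonal it gives $r^2\le1$, which bounds the second. ∎

A *probe* is a finite set of pairs $(x,t)$, at least one with $x=0$, at which $X$ is observed without noise. Its error is
$$\operatorname{err}(\boldsymbol\rho)=\int_{\mathcal T}\operatorname{Var}\{X(0,t)\mid\text{probe}\}\,dt .$$

**Lemma 2.** *Given a probe and two models, there is a sequence of designs with one observation per curve along which $\operatorname{Err}_{\mathcal D}\to\operatorname{err}$ under both models.*

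*Proof.* First allow coincident sites. Replace one pair at the origin by $L^2$ noisy copies and every other pair by $L$ noisy copies, counting each copy as a curve. The error at the origin is at least $\operatorname{err}$. Applying the probe's predictor to the averages of the copies shows that it is at most $\operatorname{err}+O(1/L)$.

The proportion of curves at the origin tends to one, and every curve has error at most $\sum\lambda_k$. Finally, since $\sigma^2>0$, the errors are continuous in the sites. The sites can therefore be separated with arbitrarily small effect. ∎

A probe is *anchored* at a unit vector $e$ if the vectors $u(t)$ of its observations at the origin span $e^\perp$. Only $\xi=e^TZ(0)$ is then unknown at the origin, so
$$\operatorname{err}(\boldsymbol\rho)=\Big(\sum_k\lambda_ke_k^2\Big)\operatorname{Var}(\xi\mid\text{probe}).\tag{A.1}$$
The first factor is the same under both models.

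Assume (A1). The vectors $u(t)$ span $\mathbb R^K$, so $K-2$ of them complete $u(t_0),\dot u(t_0)$ to a basis. Observing the origin at these $K-2$ times and at $t_0$ anchors a probe at a vector $e$ with $e^Tu(t_0)=0$ and $e^T\dot u(t_0)\ne0$.

Put $p_0=u(t_0)/|u(t_0)|$. Near $t_0$ we may use $s=e^Tu(t)/p_0^Tu(t)$ as a coordinate, and set $p(s)=u(t)/p_0^Tu(t)$. Hence, for all small $s$, a probe can observe $p(s)^TZ(x)$ at any site $x$, where
$$p_0^Te=0,\qquad p_0^Tp(s)=1,\qquad e^Tp(s)=s,\qquad |p(s)-p_0|\le C_0|s| .\tag{A.2}$$

**Proof of Theorem 1.** For sufficiency, apply Lemma 1(a) with $r=\tilde\rho/\rho$. The kernel there is $\tilde\rho(x)\tilde\rho(y)(R_{\tilde\rho}-R_\rho)(x,y)$.

For necessity, fix distinct nonzero sites $x_1,\dots,x_n$ and $v\in\mathbb R^n$. The matrix $H=[R_\rho(x_i,x_j)-1]$ is the covariance of the variables $Z_1(x_i)/\rho(x_i)-Z_1(0)$, so it is positive definite.

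Anchor a probe at $e$ and observe $p(\varepsilon v_i)^TZ(x_i)$. After division by $\rho(x_i)$ and subtraction of known terms, this observation is $\varepsilon v_i\xi$ plus a residual independent of $Z(0)$. The residuals have covariance
$$H_\varepsilon=[H_{ij}\,p(\varepsilon v_i)^Tp(\varepsilon v_j)],$$
which tends to $H$ as $\varepsilon\to0$. Therefore
$$\operatorname{Var}(\xi\mid\text{probe})=(1+\varepsilon^2v^TH_\varepsilon^{-1}v)^{-1}.$$
Domination, Lemma 2 and (A.1) now give $v^TH^{-1}v\ge v^T\tilde H^{-1}v$ for all $v$. Thus $\tilde H-H$ is positive semidefinite. This suffices, because $R_{\tilde\rho}-R_\rho$ vanishes when either argument is zero. ∎

## B Proof of Theorem 2(a)

A linear change of spatial coordinates reduces Theorem 2 to
$$\rho(h)=M_\nu(|h|),\qquad\tilde\rho(h)=\rho(Bh),\qquad B=\operatorname{diag}(b_1,\dots,b_d).$$
We use these coordinates here and in Appendix C.

Let $1/(2U)$ have the gamma distribution with shape $\nu$ and unit scale. Given $U$, let $\omega\sim N(0,UI_d)$. The joint density is
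$$P(U,\omega)\propto U^{-m-1}\exp\{-(1+|\omega|^2)/(2U)\},\qquad U>0,$$
and we set $P=0$ for $U\le0$. The standard integral for $K_\nu$ gives $\int e^{ix^T\omega}P=\rho(x)$. For $\tau>0$ and $\beta\in\mathbb R^d$, define the likelihood ratio
$$\ell_{\tau,\beta}(U,\omega)=P(U-\tau,\omega-\beta)/P(U,\omega).$$
It is bounded, as Step 1 below shows. Norms in this appendix are those of $L^2(P)$.

**Lemma 3.** *For a finite real combination, let $\mathcal E=\|\sum_ic_i\ell_{\tau_i,\beta_i}\|^2$, and put*
$$Q_j=\sum_i\beta_{ij}\frac{\partial\mathcal E}{\partial\beta_{ij}}\quad(1\le j\le d),\qquad Q_0=2\sum_i\tau_i\frac{\partial\mathcal E}{\partial\tau_i}+\sum_{j=1}^dQ_j .$$
*There is a number $F\ge0$ such that $Q_0\ge2\nu F$ and $Q_j\ge-F$ for $1\le j\le d$.*

The proof adds a variable, following the extension method of Caffarelli and Silvestre (2007) and its parabolic form in Stinga and Torrea (2017). No result from those papers is needed.

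*Proof. Step 1: extension.* Take variables $z>0$, $\theta\in\mathbb R$ and $\eta\in\mathbb R^d$, and put $U=e^\theta/2$. Consider first a single pair $(\tau,\beta)$. Set $w=0$ for $U\le\tau$. For $U>\tau$, set
$$q=\frac\tau{U-\tau},\qquad v=\frac\beta{\sqrt U},\qquad w=(1+q)^m\exp\Big\{-qz+\frac{|\eta|^2}2-\frac{(1+q)|\eta-v|^2}2\Big\}.$$
Let $f=\partial_zw=-qw$ and $a=w-f$. On the surface $z=e^{-\theta}$ we have $a=\ell_{\tau,\beta}(U,\sqrt U\eta)$.

Maximizing over $\eta$ bounds the exponent by $-qz+|\beta|^2/(2\tau)$. In the region $z\ge e^{-\theta}$, we have $qz\ge q^2/\{2\tau(1+q)\}$. So in this region $w$ times any power of $1+q$ is bounded, and tends to zero as $U\downarrow\tau$.

It follows that $w$ is smooth there. Each derivative, including those in $(\tau,\beta)$, is bounded by a polynomial in $(z,\eta)$, uniformly in $\theta$ and locally uniformly in $(\tau,\beta)$. This justifies all differentiations and integrations by parts below.

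Let $\partial_j$, $\nabla$ and $\Delta$ act on $\eta$, and define
$$\mathcal L=z\partial_z^2+(\nu-z)\partial_z,\qquad\mathcal N=\eta^T\nabla-\Delta .$$
Then
$$\partial_\theta w=\mathcal Lw-\tfrac12\mathcal Nw .\tag{B.1}$$
Indeed, $\partial_\theta q=-q(1+q)$ and $\partial_\theta v=-v/2$, and both sides equal
$$w\big\{-mq+q(1+q)(z+\tfrac12|\eta-v|^2)-\tfrac12(1+q)v^T(\eta-v)\big\}.$$
Direct differentiation also gives $\partial_jw-\eta_jf=v_ja$. Using this, and the fact that $a$ depends on $(\tau,\beta,\theta)$ only through $\tau/U$ and $v$, we obtain
$$\beta_j\partial_{\beta_j}a=(\eta_j-\partial_j)(\partial_jw-\eta_jf),\qquad \Big(2\tau\partial_\tau+\sum_j\beta_j\partial_{\beta_j}\Big)a=-2\partial_\theta a .\tag{B.2}$$

From now on $w$, $f$ and $a$ denote the combinations with coefficients $c_i$. Equation (B.1) and the relations $f=\partial_zw$ and $a=w-f$ still hold. Put
$$w_j=\partial_jw,\qquad g=\mathcal Lw=z\partial_zf+(\nu-z)f .$$

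Write $\langle G\rangle$ for the standard Gaussian average of $G$ over $\eta$. Under this average, $\eta_j-\partial_j$ is the adjoint of $\partial_j$, and $\langle G\mathcal NG\rangle=\langle|\nabla G|^2\rangle$. With $\gamma(z)=z^\nu e^{-z}/\Gamma(\nu)$, define
$$\mathbb E[G]=\int_{\mathbb R}\gamma\langle G\rangle\big|_{z=e^{-\theta}}\,d\theta .$$
Then $\mathcal E=\mathbb E[a^2]$, and (B.2) gives
$$Q_0=-2\,\mathbb E[\partial_\theta(a^2)],\qquad Q_j=2\,\mathbb E[(w_j-\partial_jf)(w_j-\eta_jf)].\tag{B.3}$$
Integrating the total $\theta$-derivative of $\gamma\langle G\rangle$ along $z=e^{-\theta}$ gives, for $G=a^2$ and $G=w^2$,
$$\mathbb E[\partial_\theta G]=\mathbb E[z\partial_zG+(\nu-z)G].\tag{B.4}$$

*Step 2: two energy estimates.* We claim that
$$\mathbb E[zf^2-2fg]\ge0,\qquad\mathbb E[w_j^2-2w_j\partial_jf]\ge0 .\tag{B.5}$$
By (B.1), $\partial_\theta f=\partial_zg-\frac12\mathcal Nf$. Also $\partial_z(\gamma f)=\gamma g/z$. Hence
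$$\frac d{d\theta}\int_{e^{-\theta}}^\infty\gamma\langle f^2\rangle\,dz=\gamma\langle zf^2-2fg\rangle\big|_{z=e^{-\theta}}-\int_{e^{-\theta}}^\infty\gamma\Big\langle\frac{2g^2}z+|\nabla f|^2\Big\rangle dz .$$
Similarly, $\partial_\theta w_j=\mathcal Lw_j-\frac12(\mathcal N+1)w_j$. We have $(\gamma/z)\mathcal Lw_j=\partial_z(\gamma\,\partial_zw_j)$ and $\partial_zw_j=\partial_jf$. Hence
$$\frac d{d\theta}\int_{e^{-\theta}}^\infty\frac\gamma z\langle w_j^2\rangle\,dz=\gamma\langle w_j^2-2w_j\partial_jf\rangle\big|_{z=e^{-\theta}}-\int_{e^{-\theta}}^\infty\gamma\Big\langle2(\partial_jf)^2+\frac{|\nabla w_j|^2+w_j^2}z\Big\rangle dz .$$
In both identities, the integral being differentiated is nonnegative, and it is zero when $U\le\min_i\tau_i$. The subtracted integrals are also nonnegative. Integrating up to $\theta$ and letting $\theta\to\infty$ proves (B.5).

*Step 3: conclusion.* Set $F=\mathbb E[f^2]$. Gaussian integration by parts gives $\langle2\eta_jf\partial_jf\rangle=\langle(\eta_j^2-1)f^2\rangle$. So (B.3) and (B.5) yield
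$$Q_j=\mathbb E[(w_j-\eta_jf)^2]+\mathbb E[w_j^2-2w_j\partial_jf]-F\ \ge\ -F .$$
Next, $z\partial_za=\nu f-g$. By (B.3) and (B.4) with $G=a^2$,
$$Q_0=\mathbb E\big[4(w-f)(g-\nu f)-2(\nu-z)(w-f)^2\big].$$
By (B.1) and (B.4) with $G=w^2$,
$$\mathbb E[4wg]=\mathbb E\big[2|\nabla w|^2+4zwf+2(\nu-z)w^2\big].$$
On substitution, the terms in $w^2$ and $wf$ cancel. What remains is
$$Q_0=2\nu F+2\,\mathbb E[|\nabla w|^2]+2\,\mathbb E[zf^2-2fg]\ \ge\ 2\nu F .\qquad∎$$

**Lemma 4.** *The functions $\ell_{\tau,\beta}$ span a dense subspace of $L^2(P)$.*

*Proof.* The inverse gamma law is self-decomposable (Halgreen, 1979). That is, for every $c>1$ there is a variable $U_c$, independent of $U$, such that $U+U_c$ has the law of $cU$. Here $U_c\ge0$, since $U$ takes arbitrarily small values.

Consequently the density of $(cU,\sqrt c\,\omega)$, namely
$$P_c=c^\nu e^{-(c-1)/(2U)}P,$$
is the convolution of $P$ with the law of $(U_c,\sqrt{U_c}\,\eta)$, where $\eta$ is an independent standard Gaussian vector.

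Let $G\in L^2(P)$ be orthogonal to every $\ell_{\tau,\beta}$. The convolution identity gives
$$\int G(U+\tau,\omega+\beta)\,e^{-(c-1)/(2U)}P(U,\omega)\,dU\,d\omega=0\qquad(c>1).$$
Fubini's theorem applies because $P_c\le c^\nu P$ and $\ell_{\tau,\beta}$ is bounded.

Fix $\tau>0$. By uniqueness of the Laplace transform in $1/(2U)$, for almost every $U>0$ and all rational $\beta$,
$$\int G(U+\tau,\omega)\,e^{-|\omega-\beta|^2/(2U)}\,d\omega=0 .$$
For almost every $U$, the function $G(U+\tau,\cdot)$ is integrable against the $N(0,(U+\tau)I_d)$ density. Thus $G(U+\tau,\omega)e^{-|\omega|^2/(2U)}$ has an entire two-sided Laplace transform, which vanishes on a dense subset of $\mathbb R^d$. So $G(U+\tau,\cdot)=0$ almost everywhere. Since $\tau$ is arbitrary, $G=0$. ∎

**Proof of Theorem 2(a).** Suppose first that $\kappa\le1$. Then $b_1\ge1$, because $\kappa\ge b_1^{-2\nu}$. Move each pair $(\tau_i,\beta_i)$ along the path $(b_1^{-2s}\tau_i,B^{-s}\beta_i)$ for $0\le s\le1$. By Lemma 3, at each point of the path,
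$$\frac{d\mathcal E}{ds}=-Q_0\log b_1-\sum_{j=1}^dQ_j\log\frac{b_j}{b_1}\ \le\ F\log\kappa\ \le\ 0 .$$
Hence $T\ell_{\tau,\beta}=\ell_{\tau/b_1^2,\,B^{-1}\beta}$ defines a linear contraction on the real span of these functions, and so on their complex span.

Let $E_x=e^{ix^T\omega}/\rho(x)$. Then
$$\int E_x\overline{E_y}\,P=R_\rho(x,y),\qquad\int\ell_{\tau,\beta}E_x\,P=e^{ix^T\beta}=\int(T\ell_{\tau,\beta})E_{Bx}\,P .$$
For any $G$ in the span, any sites $x_n$ and any coefficients $c_n$, it follows that
$$\Big|\int G\sum_nc_nE_{x_n}P\Big|\le\|G\|\,\Big\|\sum_nc_nE_{Bx_n}\Big\| .$$
By Lemma 4, $\|\sum c_nE_{x_n}\|\le\|\sum c_nE_{Bx_n}\|$. This says that $R_{\tilde\rho}-R_\rho$ is positive semidefinite. Lemma 1(a), with $r=\tilde\rho/\rho$, gives $V_\rho\le V_{\tilde\rho}$.

Now let $\kappa>1$. If $b_1\le1$, then $S\le\kappa\tilde S$ by (2.2), and Lemma 1(b) applies.

If $b_1>1$, then $b_1^d<b_1^{d+2\nu}<\prod b_j$. We can therefore choose $b_j^*\in[b_1,b_j]$ with $\prod b_j^*=b_1^{d+2\nu}$. Let $\rho^*(h)=\rho(\operatorname{diag}(b_j^*)h)$. The first case gives $V_\rho\le V_{\rho^*}$. By (2.1), $S^*/\tilde S\le\prod(b_j/b_j^*)=\kappa$, so Lemma 1(b) gives $V_{\rho^*}\le\kappa V_{\tilde\rho}$. ∎

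## C Proof of Theorem 2(b)

A design with a single curve has error ratio one. By part (a), Lemma 2 and (A.1), it remains to find anchored probes whose ratio of conditional variances of $\xi$ is at least $\kappa$ in the limit.

Let $\omega_L=(L,0,\dots,0)^T$, so that $S(\omega_L)/\tilde S(\omega_L)\to\kappa$ as $L\to\infty$. For real $\psi\in C_c^\infty(\mathbb R^d)$, put $\psi_L(x)=\psi(x)\cos(\omega_L^Tx)$. For each $W\in\{1,\tilde S,1/S\}$,
$$(2\pi)^{-d}\int|\hat\psi_L(\omega)|^2\frac{W(\omega)}{W(\omega_L)}\,d\omega\longrightarrow\frac12\int\psi^2 .\tag{C.1}$$
To see this, expand $\hat\psi_L=\frac12\{\hat\psi(\cdot-\omega_L)+\hat\psi(\cdot+\omega_L)\}$. The ratio $W(\omega\pm\omega_L)/W(\omega_L)$ tends to one and is bounded by a constant times $(1+|\omega|^2)^m$. Dominated convergence gives the limits of the two squares and shows that the cross term vanishes.

Fix $J,\varepsilon>0$, and choose $\psi$ supported in $\{0<|x|<\varepsilon\}$ with $\int\psi^2=1$. Set
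$$s(x)=\{2JS(\omega_L)\}^{1/2}\psi_L(x).$$
This tends uniformly to zero, so (A.2) applies for large $L$. Consider probes anchored at $e$ that observe $p(s(x))^TZ(x)$ at finitely many sites in the support of $\psi$.

*Lower bound under $\rho$.* The product $\rho s$ belongs to $C_c^\infty$, because $\rho$ is smooth away from zero. Let $G$ be the Schwartz function with $\hat G=\widehat{\rho s}/S$, and put
$$\Xi=\xi-\int G(x)\,p_0^TZ(x)\,dx .$$
By separability, $\operatorname{Cov}\{\Xi,Z(x)\}=\rho(x)\{e-s(x)p_0\}$. By (A.2), $\Xi$ is uncorrelated with every observation, including those at the origin, and $\operatorname{Cov}(\Xi,\xi)=1$. The Cauchy–Schwarz inequality therefore gives
$$\operatorname{Var}(\xi\mid\text{probe})\ge1/\operatorname{Var}\Xi$$
for all these probes. By (C.1), applied to $\rho\psi$,
$$\operatorname{Var}\Xi=1+(2\pi)^{-d}\int\frac{|\widehat{\rho s}|^2}{S}\longrightarrow1+J\int\rho^2\psi^2\le1+J .$$

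*Upper bound under $\tilde\rho$.* The vector $p(s)-p_0-se$ lies in $e^\perp$, so its inner product with $Z(0)$ is known. Subtracting this from the observation at $x$ leaves
$$Y^*(x)=s(x)\xi+p_0^TZ(x)+\{p(s(x))-p_0\}^T\{Z(x)-Z(0)\}.$$
Predict $\xi$ by $\int sY^*/\int s^2$. By (C.1), the second term contributes an error of variance
$$\frac{(2\pi)^{-d}\int|\hat s|^2\tilde S}{(\int s^2)^2}\sim\frac{\tilde S(\omega_L)}{JS(\omega_L)}\longrightarrow\frac1{\kappa J}.$$
By (A.2), the third term contributes an error of standard deviation at most
$$r_\varepsilon=C_0\sup_{|x|\le\varepsilon}\{2-2\tilde\rho(x)\}^{1/2}.$$
For each $L$, the predictor is a mean-square limit of Riemann sums, and each such sum uses a finite probe.

The supremum of the variance ratio is thus at least
$$(1+J)^{-1}\{(\kappa J)^{-1/2}+r_\varepsilon\}^{-2}.$$
Letting $\varepsilon\to0$ and then $J\to\infty$ gives $\kappa$. ∎

## D Proof of Theorem 3

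For sufficiency, $r(h)=e^{-c|Ah|}$ is a correlation function. So $r(x-y)-r(x)r(y)$ is a conditional covariance and is positive semidefinite. Its product with $\rho_k(x-y)$ is also positive semidefinite, and Lemma 1(a) applies.

For necessity, suppose that $\boldsymbol\rho$ dominates $\tilde{\boldsymbol\rho}$.

*Step 1: the ratio $\tilde\rho_k/\rho_k$ does not depend on $k$.* Fix $x\ne0$, and let $D=\operatorname{diag}(\rho_k(x))$ and $\tilde D=\operatorname{diag}(\tilde\rho_k(x))$.

Simple zeros persist under small $C^1$ perturbations. By (A2), there is therefore an open cone around the $l$th coordinate axis such that, for each $e$ in it, $e^\perp$ is spanned by vectors $u(t)$. Choose a unit vector $e$ with no zero coordinate such that both $e$ and $De$ lie in this cone.

Anchor a probe at $e$, and add one observation $(x,t)$ with $u=u(t)\ne0$. Then
$$\operatorname{Var}(\xi\mid\text{probe})^{-1}=1+\frac{(e^TDu)^2}{|u|^2-|Du|^2}.$$
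Domination, Lemma 2 and (A.1) give
$$\frac{(e^T\tilde Du)^2}{|u|^2-|\tilde Du|^2}\le\frac{(e^TDu)^2}{|u|^2-|Du|^2}.\tag{D.1}$$
Apply this to vectors $u(t)$ spanning $(De)^\perp$. It shows that $\tilde De$ is parallel to $De$. Since $e$ has no zero coordinate, $\tilde D=r(x)D$ for a scalar $r(x)>0$. Applying (D.1) with $e^TDu\ne0$ then gives $r(x)\le1$.

Thus $\tilde\rho_k=r\rho_k$ for every $k$. By the hypotheses, $r\not\equiv1$ and neither model is separable.

*Step 2: every $\nu_k$ equals $1/2$.* Write $a_k=|A_kh|$ and $\tilde a_k=|\tilde A_kh|$ for $h\ne0$. The large-argument expansion of $K_\nu$ (Abramowitz and Stegun, 1970, formula 9.7.2) gives, as $s\to\infty$,
$$\begin{aligned}\log r(sh)={}&-(\tilde a_k-a_k)s+(\nu_k-\tfrac12)\log\frac{\tilde a_k}{a_k}+\frac{4\nu_k^2-1}{8s}\Big(\frac1{\tilde a_k}-\frac1{a_k}\Big)\\&-\frac{4\nu_k^2-1}{16s^2}\Big(\frac1{\tilde a_k^2}-\frac1{a_k^2}\Big)+O(s^{-3}).\end{aligned}$$
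Each coefficient is independent of $k$. In particular, $n(h)=\tilde a_k-a_k$ is independent of $k$. It is nonzero on some nonempty open set, since $r\not\equiv1$.

Suppose that some $\nu_k\ne1/2$. On this open set the coefficient of $1/s$ is nonzero, so no $\nu_k$ equals $1/2$. The ratio of the last two coefficients shows that $1/a_k+1/(a_k+n)$ is independent of $k$. This expression is strictly decreasing in $a_k$. Hence $a_k$ is independent of $k$, and then so is $\nu_k$.

Quadratic forms that agree on an open set are equal. So $\boldsymbol\rho$ is separable, a contradiction.

*Step 3: the anisotropy is common.* We now have $r=e^{-n}$, so $n\ge0$. For $d=1$ the proof is complete.

For $d\ge2$, finitely many pairwise non-proportional norms of the form $|Ah|$ are linearly independent. Indeed, on a generic affine line their squares are non-proportional real quadratics without real roots. These have disjoint pairs of simple complex roots. Analytic continuation around one root changes the sign of exactly one term in any linear relation, so its coefficient is zero.

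Suppose that $\tilde a_k$ and $a_k$ are not proportional for some $k$. Linear independence, applied to $\tilde a_k-a_k=\tilde a_j-a_j$, forces $a_j=a_k$ for every $j$. This again contradicts non-separability. Therefore every $a_k$ and $\tilde a_k$ is a positive multiple of $n$, which is the asserted form. ∎

## References

Abramowitz, M. and I. A. Stegun (1970). *Handbook of Mathematical Functions*. Dover.

Bachoc, F., E. Porcu, M. Bevilacqua, R. Furrer, and T. Faouzi (2022). Asymptotically equivalent prediction in multivariate geostatistics. *Bernoulli* 28, 2518–2545.

Caffarelli, L. and L. Silvestre (2007). An extension problem related to the fractional Laplacian. *Communications in Partial Differential Equations* 32, 1245–1260.

Capone, A., A. Lederer, and S. Hirche (2022). Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *International Conference on Machine Learning*. arXiv:2109.02606.

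Chen, Z., J. Fan, and K. Wang (2026). When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832.

Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 47, 13–17.

Hansen, O. H. and E. N. Torgersen (1974). Comparison of linear normal experiments. *Annals of Statistics* 2, 367–373.

Kaufman, C. G. and B. A. Shaby (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100, 473–484.

Liu, C., S. Ray, and G. Hooker (2014). Functional principal components analysis of spatially correlated data. arXiv:1411.4681.

Paulsen, V. I. and M. Raghupathi (2016). *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press.

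Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Stinga, P. R. and J. L. Torrea (2017). Regularity theory and extension problem for fractional nonlocal parabolic equations and the master equation. *SIAM Journal on Mathematical Analysis* 49, 3893–3924.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100, 577–590.

Zhang, H. and W. Cai (2015). When doesn't cokriging outperform kriging? *Statistical Science* 30, 176–180.
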